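# How Many Functional Predictors Can Interact? Entropy Thresholds for Function-on-Function Regression with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jin, Sun and Du obtained the prediction rate $r_n=n^{-2\omega/(2\omega+1)}$ for function-on-function regression on the interaction of two independent predictors, and suggested an extension to higher orders. We determine how large the order $d$ can be when the predictors are Gaussian and observed without error. For independent predictors and $\omega>1$, the rate $r_n$ is attainable in all models with eigenvalue decay $k^{-2\omega}$ if and only if $\kappa d\le\log(1/r_n)+O(\sqrt{\log n})$, where $\kappa=0.7296\ldots$ is an entropy. For jointly Gaussian predictors with arbitrary dependence, the leading constant $\kappa$ becomes $2$. Our main result concerns $d\sim\gamma\log n$ independent, identically distributed predictors and a tensor power kernel with polynomially decaying marginal eigenvalues. The predictors are either centered or have their mean along the leading eigenfunction. We prove that the exponent suggested by the eigenvalues is the minimax exponent if and only if an explicit entropy condition holds. When it fails, every estimator loses a power of $n$. When it holds, the exponent is attained by a new estimator, whose analysis rests on a Khintchine-type inequality that has no loss in $d$.

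*Key words and phrases:* Entropy, Functional interaction, Function-on-function regression, Minimax lower bound, Phase transition, Tensor product.

## 1. Introduction

Interaction terms allow several curves to act jointly on a functional response. In this article we study the interaction model of order $d$,

$$Y_i(t)=\int_{[0,1]^d}X_{i1}(u_1)\cdots X_{id}(u_d)\,\beta(t,u)\,du+\epsilon_i(t),\qquad t\in[0,1],\quad 1\le i\le n. \tag{1.1}$$

The observations are independent and identically distributed (i.i.d.), and $\beta$ lies in a reproducing kernel Hilbert space (RKHS). The error is centered, independent of the predictors, and satisfies $\mathbb E\|\epsilon_i\|^2\le1$ in $\mathcal L_2=L^2[0,1]$. The order $d$ may grow with $n$.

For one predictor, RKHS prediction rates are governed by the eigenvalues of an operator that combines the kernel with the predictor covariance (Cai and Yuan, 2012; Lian, 2015; Sun et al., 2018). Yan and Yao (2026) treat discretely sampled curves. Second-order terms have been studied by Usset et al. (2016), Luo and Qi (2019), Chou and Chiou (2026), and Yap et al. (2026). Jin et al. (2023) considered (1.1) with $d=2$. Under a fourth-moment condition and eigenvalue decay $k^{-2\omega}$, they obtained the rate $r_n=n^{-2\omega/(2\omega+1)}$ for penalized least squares. They also remarked that higher orders can be accommodated at some computational cost. We show that this extension has a statistical limit, and we locate it.

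The limit is not visible from fourth moments. For centered independent Gaussian predictors the fourth-moment constant is $3^d$, as is familiar from tensor sketching (Camaño et al., 2025). Covariance bounds of the type in Oliveira (2016) require $n$ to exceed this constant times the effective dimension, which restricts $d$ to about $0.91\log(1/r_n)$. The truncated second moments of Yaskov (2015) are more precise, and we use that idea in our first two theorems.

The closest general result is that of Pathak et al. (2024). They characterize the minimax risk over an ellipsoid, for an arbitrary design, through an optimization over expected inverses of random matrices. This leaves open when the risk of a given design agrees with its eigenvalue formula. To our knowledge, that question has not been answered for tensor designs of growing order.

In this paper we prove the following, for Gaussian predictors observed without error and $\omega>1$.

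1. For independent predictors, the rate of Jin et al. (2023) holds under their eigenvalue condition up to $d=\kappa^{-1}\log(1/r_n)+O(\sqrt{\log n})$, where $\kappa^{-1}\approx1.37$. Beyond this order there is a model in which no estimator attains it.
2. Without independence, the leading constant $\kappa^{-1}$ becomes $1/2$.
3. For the tensor power models of Section 2 with $d\sim\gamma\log n$, we give a necessary and sufficient condition for the eigenvalue exponent to be attainable. It applies to each model separately.
4. In these models, centered predictors have a single critical value of $\gamma$. When main effects are present, there may be no failure at all, or the exponent may fail at intermediate $\gamma$ and return at large $\gamma$.

Section 2 describes the model and Section 3 the estimators. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs are in the Supplementary Material that follows.

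## 2. Function-on-Function Regression with a $d$-Way Interaction

Let $K$ be a square integrable, nonnegative definite kernel on $[0,1]^{d+1}$, with integral operator $L_K$ and RKHS $\mathcal H$. Write $\eta_\beta(X)\in\mathcal L_2$ for the integral in (1.1), where $X=(X_1,\dots,X_d)$.

In the *tensor power model*, the predictors are i.i.d. Gaussian elements of $\mathcal L_2$ and $K=K^y\otimes K_0^{\otimes d}$. Put

$$\xi_l=L_{K_0}^{1/2}X_l,\qquad m=\mathbb E\xi_l,\qquad T_0=\mathbb E(\xi_l\otimes\xi_l),$$

and let $(\mu_j,e_j)$ be the eigenpairs of $T_0$ in decreasing order. We scale the kernels so that $\mu_1=1$ and $\|L_{K^y}\|=1$. The largest value of $\mathbb E\|\eta_\beta(X)\|^2$ on the unit ball of $\mathcal H$ is then one for every $d$.

Define the scores $x_{lj}=\langle\xi_l,e_j\rangle/\sqrt{\mu_j}$. We consider two cases.

* In the *centered case*, $m=0$. All scores are independent standard normal.
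* In the *main-effects case*, $m=e_1$. Then $x_{l1}=1$, and the other scores are independent standard normal. The model contains an intercept, main effects, and interactions of every order up to $d$.

In each case the law $P_0$ of the score array is known, and we write $\mathbb E_0$ for its expectation. For $\alpha\in\mathbb N^d$, let

$$\mu_\alpha=\prod_{l=1}^d\mu_{\alpha_l},\qquad \phi_\alpha(x)=\prod_{l=1}^dx_{l\alpha_l}.$$

The functions $\phi_\alpha$ are orthonormal under $P_0$.

## 3. Estimation

The penalized least squares estimator $\hat\beta_\lambda$ minimizes

$$\frac1n\sum_{i=1}^n\|Y_i-\eta_\beta(X_i)\|^2+\lambda\|\beta\|_{\mathcal H}^2. \tag{3.1}$$

We penalize the full norm, because the null space of the usual spline penalty grows exponentially with $d$.

For the tensor power model we introduce a second estimator $\tilde\beta$. It uses the mean $m$, but it needs neither the covariance nor the decay rate of the eigenvalues.

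*Step 1: scores.* From the first $n_1=\lfloor n/2\rfloor$ observations, compute

$$\hat T_0=m\otimes m+\frac1{n_1}\sum_{i\le n_1}(\xi_{i1}-m)\otimes(\xi_{i1}-m).$$

Let $(\hat\mu_j,\hat e_j)$ be its eigenpairs, with $m$ taken as one of the eigenfunctions if $m\ne0$. Define $\hat x_{lj}=\langle\xi_l,\hat e_j\rangle/\sqrt{\hat\mu_j}$ and $\hat S_r=\{\alpha:\prod_l\hat\mu_{\alpha_l}\ge r\}$.

*Step 2: bounded dual functions.* Let $B=n/(4\log n)$. For a finite set $S$ and $b\in\mathbb R^S$, put $U_b=\sum_{\alpha\in S}b_\alpha^2\phi_\alpha^2$ and define the convex function

$$\Phi_S(b)=B\,\mathbb E_0\{(1+U_b/B)^{1/2}-1\}-\sum_{\alpha\in S}b_\alpha .$$

Call $r$ *admissible* if $\Phi_{\hat S_r}$ has a minimizer with $\sum_\alpha b_\alpha\le rB$. Select the smallest admissible $r$ among the powers of two in $[1/n,1]$. If there is none, set $\tilde\beta=0$. With the corresponding minimizer $b$, define

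$$\psi_\alpha=b_\alpha\phi_\alpha(1+U_b/B)^{-1/2},\qquad\alpha\in\hat S_r.$$

These functions satisfy

$$\mathbb E_0(\psi_\alpha\phi_{\alpha'})=1\{\alpha=\alpha'\}\ \ (\alpha'\in\mathbb N^d),\qquad |\psi|^2\le B,\qquad \mathbb E_0|\psi|^2\le rB, \tag{3.2}$$

where $|\psi|^2=\sum_\alpha\psi_\alpha^2$. For $\alpha=\alpha'$, the first identity is the stationarity equation of $\Phi_{\hat S_r}$. For $\alpha\ne\alpha'$, the integrand is odd in one of the normal scores. The two bounds follow from $|\psi|^2=U_b/(1+U_b/B)\le\sum_\alpha b_\alpha\psi_\alpha\phi_\alpha$.

*Step 3: one pass through the remaining data.* Start from $\theta_\alpha=0\in\mathcal L_2$. For $i=n_1+1,\dots,n$, update all $\alpha\in\hat S_r$ simultaneously by

$$\theta_\alpha\leftarrow\theta_\alpha+\frac{\psi_\alpha(\hat x_i)}{B}\Big\{Y_i-\sum_{\alpha'\in\hat S_r}\theta_{\alpha'}\phi_{\alpha'}(\hat x_i)\Big\}. \tag{3.3}$$

The estimator is

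$$\tilde\beta(t,u)=\sum_{\alpha\in\hat S_r}\theta_\alpha(t)\prod_l\hat\mu_{\alpha_l}^{-1/2}(L_{K_0}^{1/2}\hat e_{\alpha_l})(u_l),$$

so that $\eta_{\tilde\beta}=\sum_\alpha\theta_\alpha\phi_\alpha(\hat x)$. Repeated Monte Carlo correction of a residual also appears in Krieg (2019), where the sampling law can be chosen. Here the sampling law is fixed, and the difficulty is to find functions satisfying (3.2) with $r$ small.

## 4. Optimal Rates for Mean Prediction

### 4.1 Notation and Excess Risk

The excess risk of an estimator is $\mathcal E_n(\hat\beta)=\mathbb E^*\|\eta_{\hat\beta}(X)-\eta_\beta(X)\|^2$, where $\mathbb E^*$ integrates over a new $X$. The estimator *attains the rate* $v_n$ if

$$\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup\ \mathbb P\{\mathcal E_n(\hat\beta)\ge Av_n\}=0.$$

The supremum is over $\|\beta\|_{\mathcal H}\le1$ and the error laws allowed in (1.1). All lower bounds below hold even if the law of the predictors is known.

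Let $T$ be the operator on $\mathcal H$ with $\langle\beta,T\beta\rangle_{\mathcal H}=\mathbb E\|\eta_\beta(X)\|^2$, and let $\rho_k$ be its nonzero eigenvalues. For $d=2$ these are the eigenvalues used by Jin et al. (2023). Throughout, $g,g_1,g_2,\dots$ are standard normal, and

$$\kappa=\mathbb E(g^2\log g^2)=2-\gamma_{\rm E}-\log2=0.7296\ldots,$$

where $\gamma_{\rm E}$ is Euler's constant.

### 4.2 Asymptotic Results

We use the following assumptions.

**(A1)** The predictors are independent Gaussian elements of $\mathcal L_2$, with arbitrary means and covariances.

**(A2)** We have $c_1k^{-2\omega}\le\rho_k\le c_2k^{-2\omega}$ for all $k$, where $\omega>1$ and $c_1,c_2>0$ do not depend on $n$ or $d$.

**(A3)** The model is a tensor power model, in the centered or the main-effects case. The kernels $K^y,K_0$ and the law of $X_1$ are fixed. Moreover, $1=\mu_1>\mu_2$ and $\mu_j\asymp j^{-2\omega}$ with $\omega>1$.

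**Theorem 1.** *Let $z_n=\{\kappa d-\log(1/r_n)\}/\sqrt{\log n}$.*

*(a) If $\limsup z_n<\infty$, then under (A1) and (A2) the estimator $\hat\beta_\lambda$ with $\lambda\asymp r_n$ attains the rate $r_n$.*

*(b) If $\limsup z_n=\infty$, then there are models satisfying (A1) and (A2) in which no estimator attains $r_n$.*

An entropy threshold with a central limit window also governs importance sampling (Chatterjee and Diaconis, 2018). The next result shows how much is owed to independence.

**Theorem 2.** *Replace (A1) by the assumption that the predictors are jointly Gaussian. If $\limsup 2d/\log(1/r_n)<1$, the conclusion of Theorem 1(a) holds. If $\liminf 2d/\log(1/r_n)>1$, the conclusion of Theorem 1(b) holds.*

These two theorems describe the worst model with a given spectrum. We now turn to individual tensor power models. They do not satisfy (A2), and the counterpart of $r_n$ is the usual balance between bias and variance,

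$$r_n^*=\max_{k\ge1}\min\{\mu_{(k)},k/n\},$$

where $\mu_{(k)}$ is the $k$th largest of the $\mu_\alpha$. For $s>1/(2\omega)$, define

$$Z(s)=\sum_j\mu_j^s,\qquad a_j(s)=\frac{\mu_j^s}{Z(s)},\qquad W_s=\sum_ja_j(s)x_{1j}^2,$$

and

$$H(s)=\sum_ja_j(s)\log\frac1{a_j(s)},\qquad \Lambda(s)=\sum_ja_j(s)\log\frac1{\mu_j},\qquad D(s)=\mathbb E_0(W_s\log W_s).$$

All three quantities are computed from a single predictor.

**Theorem 3.** *Assume (A3) and $d/\log n\to\gamma\in(0,\infty)$. The equation $H(s)+\Lambda(s)=1/\gamma$ has a unique solution $s$. We have $r_n^*=n^{-\gamma\Lambda(s)+o(1)}$, and no estimator attains a rate that is $o(r_n^*)$.*

*(a) If $D(s)\le\Lambda(s)$, then $\tilde\beta$ attains $n^{-\gamma\Lambda(s)+\delta}$ for every $\delta>0$.*

*(b) If $D(s)>\Lambda(s)$, then there is $\delta>0$ such that no estimator attains $n^{-\gamma\Lambda(s)+\delta}$.*

The condition can be read as a count. About $e^{dH}$ coefficients matter, and their variance is carried by a fraction of about $e^{-dD}$ of the sample. Since $n\approx e^{d(H+\Lambda)}$, there are as many informative observations as coefficients exactly when $D\le\Lambda$. Part (b) follows this count. Part (a) is harder, because a small sample must also determine all the atypical coefficients, whose variance lies on different rare events.

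**Corollary 1.** *Under the assumptions of Theorem 3, call $\gamma$ regular if case (a) occurs.*

*(i) In the centered case there is $\gamma_c\in(0,\infty)$ such that $\gamma$ is regular if and only if $\gamma\le\gamma_c$. If $\gamma>2/\log(\pi/2)$, no estimator is uniformly consistent, although $r_n^*$ decays polynomially.*

*(ii) In the main-effects case, all sufficiently small and all sufficiently large $\gamma$ are regular. If $\mu_2\le e^{-\kappa}=0.482\ldots$, every $\gamma$ is regular.*

*(iii) In the main-effects case, if $\mu_3,\mu_4,\dots$ are fixed and $\mu_2$ is sufficiently close to one, some $\gamma$ is not regular.*

## 5. Examples

### 5.1 Tensor Product Cubic Splines

Let $K^y=K_0$ be the cubic spline kernel built from Bernoulli polynomials (Gu, 2013), as in Jin et al. (2023). Let the predictors be independent copies of

$$X(u)=1+\sum_{k\ge1}k^{-1}g_k\sqrt2\cos(k\pi u),$$

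with independent $g_k$. The kernel $K_0-1$ annihilates constants and has trace $1/12+2/720$. Hence we are in the main-effects case, with $\mu_2<0.09$.

On the subspace $\{f'(0)=f'(1)=0\}$ of the spline space, which has codimension two, the squared norm is equivalent to $\sum_k(1+k)^4f_k^2$ in cosine coordinates. The min–max principle then gives $\mu_j\asymp j^{-6}$. By Corollary 1(ii), the minimax exponent is $\gamma\Lambda(s)$ for every $\gamma>0$.

### 5.2 Comparison with Penalized Least Squares

The new estimator cannot be replaced by (3.1) in Theorem 3(a).

**Proposition 1.** *Under the assumptions of Theorem 3, in the main-effects case and for all sufficiently large $\gamma$, the estimator $\hat\beta_\lambda$ is not uniformly consistent for any choice of $\lambda>0$, including data-dependent choices.*

For large $\gamma$, by contrast, $\tilde\beta$ converges polynomially with the optimal exponent.

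## 6. Conclusion

For Gaussian predictors, the eigenvalue theory of function-on-function interaction regression extends to orders proportional to $\log n$. Its range of validity is set by an entropy of the design.

We have not determined the minimax exponent when $D(s)>\Lambda(s)$; we show only that it is strictly smaller than $\gamma\Lambda(s)$. Theorem 3 also leaves subpolynomial factors open. Non-Gaussian predictors and measurement errors are not treated.

## Supplementary Material

### S1. A General Lower Bound

The following argument combines the van Trees inequality with the fact that a leverage is at most one. Related uses of leverages appear in Mourtada (2022).

**Lemma 1.** *Let $\beta_1,\dots,\beta_N$ be orthogonal in $\mathcal H$, with $\|\beta_k\|_{\mathcal H}^2\le1/r$. Suppose that $\eta_{\beta_k}=\phi_k\zeta$, where $\zeta\in\mathcal L_2$ has norm one and the real random variables $\phi_k$ are orthonormal. If*

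$$n\,\mathbb E\min\Big\{1,\frac rN\sum_{k\le N}\phi_k^2\Big\}\le\frac N2, \tag{S.1}$$

*then every estimator satisfies $\sup\mathbb P(\mathcal E_n\ge r/40)\ge1/160$.*

*Proof.* Put $h^2=r/N$. Take $\epsilon=g\zeta$ and $\beta=\sum_k\theta_k\beta_k$ with $\theta\in[-h,h]^N$, so that $\|\beta\|_{\mathcal H}\le1$. Given the predictors, this is a Gaussian linear model with information matrix $G=\sum_i\phi(X_i)\phi(X_i)^\top$.

For an estimator $\hat\beta$, let $\hat\theta_k$ be $\mathbb E^*\langle\eta_{\hat\beta},\phi_k\zeta\rangle$ clipped to $[-h,h]$. Bessel's inequality gives $\mathcal E_n\ge|\hat\theta-\theta|^2$.

Give the coordinates of $\theta$ independent densities $h^{-1}\cos^2\{\pi\theta_k/(2h)\}$. The prior information matrix is $\pi^2h^{-2}I$. The matrix van Trees inequality (Gassiat and Stoltz, 2024, Theorem 12) bounds the Bayes error matrix below by the inverse of the sum of the prior and model information. Thus the conditional Bayes risk is at least

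$$\operatorname{tr}(\pi^2h^{-2}I+G)^{-1}\ge\frac{h^2}{\pi^2}\operatorname{tr}(I+h^2G)^{-1}.$$

Moreover,

$$\operatorname{tr}(I+h^2G)^{-1}=N-\sum_ih^2\phi(X_i)^\top(I+h^2G)^{-1}\phi(X_i)\ge N-\sum_i\min\{1,h^2|\phi(X_i)|^2\}.$$

By (S.1), the Bayes risk is at least $r/(2\pi^2)\ge r/20$. Since $|\hat\theta-\theta|^2\le4r$, the claim follows. $\square$

### S2. Proofs of Theorems 1 and 2

Let $G_d=g_1^2\cdots g_d^2$, with independent factors.

**Lemma 2.** *Under (A1), let $F$ be a bounded multilinear function of $X_1,\dots,X_d$ with values in a separable Hilbert space, and let $v=\mathbb E\|F\|^2$. For every bounded, nondecreasing, continuous concave $\varphi$ on $[0,\infty)$,*

$$\mathbb E\varphi(\|F\|^2)\ge\mathbb E\varphi(vG_d).$$

*Proof.* First consider $(\nu+\sigma g)^2$ with $\nu^2+\sigma^2=1$. We use the crossing argument of Karlin and Novikoff (1963). For $0<\sigma<1$, let $f_1$ be its density and $f_0$ the density of $g^2$. Up to a constant,

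$$\log\frac{f_1(y)}{f_0(y)}=-\frac y2(\sigma^{-2}-1)+\log\cosh(\nu\sqrt y/\sigma^2).$$

This function is concave and tends to $-\infty$, so $\{f_1>f_0\}$ is a bounded interval. Let $\varphi_0$ be the affine function that agrees with $\varphi$ at its endpoints. Then $(\varphi-\varphi_0)(f_1-f_0)\ge0$, while $\int\varphi_0(f_1-f_0)=0$ because the means agree. Hence $\mathbb E\varphi\{(\nu+\sigma g)^2\}\ge\mathbb E\varphi(g^2)$. The case $\sigma=0$ is Jensen's inequality.

We now use induction on $d$. In an orthonormal basis, $\|F\|^2$ is a convex combination of the variables $vF_k^2/\mathbb EF_k^2$. By concavity it suffices to treat real $F$. Given $X_1,\dots,X_{d-1}$, such an $F$ is Gaussian, with second moment $\|F'\|^2$ for a multilinear $F'$ of order $d-1$. The first paragraph gives $\mathbb E\varphi(F^2)\ge\mathbb E\varphi(g_d^2\|F'\|^2)$. Apply the induction hypothesis to $F'$ and the function $y\mapsto\mathbb E\varphi(g_d^2y)$. $\square$

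**Truncated moments.** Put $\vartheta_d=\mathbb E\min(G_d,1/r_n)$, which is nonincreasing in $d$ by Jensen's inequality. Under the probability measure with density $G_d$, the variable $\log G_d$ is a sum of $d$ i.i.d. terms with mean $\kappa$ and finite positive variance. Under that measure, $\vartheta_d$ is the expectation of $\min\{1,1/(r_nG_d)\}$. The central limit theorem and monotonicity therefore give

$$\liminf\vartheta_d>0\ \text{ if }\limsup z_n<\infty,\qquad \vartheta_{d-1}\to0\ \text{ if }z_n\to\infty. \tag{S.2}$$

In the setting of Theorem 1(a), Lemma 2 thus gives $c_0>0$ such that, for large $n$,

$$\mathbb E\min\{\|\eta_h(X)\|^2,1/r_n\}\ge c_0\quad\text{whenever }\langle h,Th\rangle_{\mathcal H}=1. \tag{S.3}$$

The same holds in the first part of Theorem 2. As above, it suffices to consider a real form $F$ with $\mathbb EF^2=1$. This is a Gaussian polynomial of degree at most $d$, so hypercontractivity gives $\|F\|_q^2\le(q-1)^d$ for $q\ge2$ (Janson, 1997, Chapter 5). With $q=1+e^v$, the inequalities of Hölder and Markov give

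$$\mathbb E[F^2;F^2>1/r_n]\le\exp\{vd-\tanh(v/2)\log(1/r_n)\}.$$

If $\limsup2d/\log(1/r_n)<1$, this tends to zero for a small fixed $v>0$.

**Upper bounds.** We show that (A2) and (S.3) suffice. Write $A_ih=\eta_h(X_i)$ and $\hat T=n^{-1}\sum_iA_i^*A_i$. By (A2),

$$\mathcal N(\lambda):=\operatorname{tr}\{T(T+\lambda)^{-1}\}\le C\lambda^{-1/(2\omega)}.$$

For a constant $M$, let $\mathcal B=\{h:\langle h,Th\rangle_{\mathcal H}=1,\ Mr_n\|h\|_{\mathcal H}^2\le1\}$. Put

$$f_h=\min(\|\eta_h\|^2,1/r_n),\qquad V=\sup_{h\in\mathcal B}\Big\{\mathbb Ef_h-\frac1n\sum_if_h(X_i)\Big\}.$$

The vector contraction inequality (Maurer, 2016, Corollary 4) states that composing Hilbert-valued functions with an $L$-Lipschitz real function gives a Rademacher average at most $\sqrt2L$ times the coordinatewise Rademacher average. Here $L=2r_n^{-1/2}$, and $\langle h,(T+Mr_n)h\rangle_{\mathcal H}\le2$ on $\mathcal B$. Symmetrization and the Cauchy–Schwarz inequality yield

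$$\mathbb EV\le8\Big\{\frac{\mathcal N(Mr_n)}{nr_n}\Big\}^{1/2}\le CM^{-1/(4\omega)}.$$

Fix $M$ so that this is at most $c_0/4$.

A supremum $\mathcal Z$ of sums of $n$ centered i.i.d. variables, bounded by $b$ and with variances at most $\sigma^2$, satisfies $\operatorname{var}\mathcal Z\le n\sigma^2+2b\,\mathbb E\mathcal Z$ (Boucheron et al., 2013, Theorem 11.10). With $b=\sigma^2=1/r_n$, we get $\operatorname{var}V=O\{1/(nr_n)\}\to0$.

With probability tending to one, therefore, $\langle h,\hat Th\rangle_{\mathcal H}\ge c_0/2$ on $\mathcal B$. By homogeneity, $T\preceq(2/c_0)\hat T+Mr_n$, and so $T+\lambda\preceq C(\hat T+\lambda)$. Finally,

$$\hat\beta_\lambda-\beta=(\hat T+\lambda)^{-1}\Big(\frac1n\sum_iA_i^*\epsilon_i-\lambda\beta\Big),$$

and the conditional covariance of $n^{-1}\sum_iA_i^*\epsilon_i$ is at most $\hat T/n$. On the event above, the conditional mean of $\mathcal E_n$ is at most $C\{\lambda+\mathcal N(\lambda)/n\}=O(r_n)$. Markov's inequality completes the proof of both upper bounds.

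**Lower bounds.** Let $w_k(u)=\sqrt2\cos(k\pi u)$. Take $X_1=1+\sum_kk^{-\omega/2}x_kw_k$ with independent standard normal $x_k$. For $l\ge2$, take $X_l=1+g_lw_1$, with $(g_l)$ independent of $X_1$.

Let $p=\int b(u_2,\dots,u_d)\prod_{l\ge2}X_l(u_l)\,du$ be a multilinear form with $\mathbb Ep^2=1$. Use the kernel

$$\sum_kk^{-\omega}w_k(u_1)w_k(u_1')\,b(u_2,\dots,u_d)\,b(u_2',\dots,u_d'),$$

which is constant in $t,t'$. The functions $\beta_k=k^{\omega/2}w_kb$ are orthogonal, with $\|\beta_k\|_{\mathcal H}^2=k^{2\omega}$ and $\eta_{\beta_k}=x_kp$. Hence $\rho_k=k^{-2\omega}$.

Suppose that

$$\mathbb E\min(p^2,1/r_n)\to0. \tag{S.4}$$

For fixed $A\ge1$, take $r=Ar_n$ and $N=\lfloor r^{-1/(2\omega)}\rfloor\sim A^{-1/(2\omega)}nr_n$. By Jensen's inequality in $(x_k)$, the left side of (S.1) is at most $nr\,\mathbb E\min(p^2,1/r_n)=o(nr_n)$. Lemma 1 applies for every $A$, so $r_n$ is not attainable.

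For Theorem 1(b), take the $g_l$ independent and $p=g_2\cdots g_d$. Then (S.4) holds along a subsequence by (S.2).

For Theorem 2, take $g_2=\dots=g_d=g$. Since $\int X_l=1$ and $\int X_lw_1=g$, every polynomial in $g$ of degree at most $d-1$ is a multilinear form. Choose $c$ with $2c^2=(1+\delta)\log(1/r_n)$, where $\delta>0$ is so small that $\liminf d/c^2>1$. Put $f=e^{cg-c^2}$.

The squared Hermite coefficients of $f$ form the Poisson distribution with mean $c^2$. Its normalized projection $p$ onto degrees at most $d-1$ therefore satisfies $\mathbb E|p^2-f^2|\to0$. Under the density $f^2$, the variable $g$ is $N(2c,1)$, so $\log f^2=2c^2+O_P(c)$. Thus $\mathbb E\min(f^2,1/r_n)\to0$, and (S.4) follows. $\square$

### S3. A Khintchine-Type Inequality and the Dual Functions

Let $(a_j)$ be a probability vector with positive entries. Put $a_\alpha=\prod_la_{\alpha_l}$ and

$$W=\sum_\alpha a_\alpha\phi_\alpha^2=\prod_{l=1}^d\sum_ja_jx_{lj}^2.$$

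Let $Q$ have density $W$ with respect to $P_0$. The $d$ rows of the score array remain i.i.d. under $Q$. A complex version of this tilt, for one row, underlies the ensemble of Jozsa et al. (1994). We have not seen the following inequality elsewhere.

**Lemma 3.** *For every $d$ and every nonzero, finitely supported $b\ge0$,*

$$\mathbb E_Q\log\frac{U_b}{W}\ge2\log\sum_\alpha\sqrt{a_\alpha}\,b_\alpha. \tag{S.5}$$

*Proof.* The ratio $U_b/W$ is bounded, so the expectation is well defined.

*Step 1: $d=1$ and two normal scores.* Write $a=(p^2,q^2)$ with $p,q>0$, and $b=(u,v)$. Put

$$y=\frac{u-v}{u+v},\qquad y_0=\frac{p-q}{p+q}.$$

The ratio $U_b/W$ depends only on the polar angle $\tau$ of the two scores. Under $Q$, this angle has density $1+(p^2-q^2)\cos2\tau$ with respect to the uniform law. We have

$$u^2\cos^2\tau+v^2\sin^2\tau=\tfrac14(u+v)^2|1+ye^{2i\tau}|^2.$$

By its Fourier series, $\log|1+ye^{2i\tau}|$ has uniform mean zero, and its product with $\cos2\tau$ has uniform mean $y/2$. Since $(p^2-q^2)/2=y_0/(1+y_0^2)$,

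$$\tfrac12\mathbb E_Q\log\frac{U_b}W=\log\frac{u+v}{p+q}+\frac{y_0(y-y_0)}{1+y_0^2}.$$

On the other hand,

$$pu+qv=\frac{u+v}{p+q}\Big\{1+\frac{y_0(y-y_0)}{1+y_0^2}\Big\}.$$

Thus (S.5) follows from $\log(1+z)\le z$.

*Step 2: a constant score.* Inequality (S.5) is an upper bound on $\mathbb E_0\{W\log(W/U_b)\}$. The function $w\log(w/u)$ is jointly convex, and $(W,U_b)$ is affine in each squared score. Replacing a squared normal score by its mean can only lower this expectation. Hence Step 1 remains true when one score equals one.

*Step 3: $d=1$ and any number of scores.* Put $c_j=b_j/\sqrt{a_j}$, and scale $b$ so that $\sum_ja_jc_j=1$. We must show that $\mathbb E_0\{W\log(W/U_b)\}\le0$. This is clear if every $c_j=1$. Otherwise let

$$M=\sum_{c_j>1}a_j(c_j-1)=\sum_{c_k<1}a_k(1-c_k)>0.$$

With $\mathbf 1_j$ the $j$th unit vector,

$$a=\sum_{c_j=1}a_j\mathbf 1_j+\sum_{c_j>1}\sum_{c_k<1}\frac{a_ja_k}{M}\{(1-c_k)\mathbf 1_j+(c_j-1)\mathbf 1_k\}.$$

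Each summand $a'$ has at most two nonzero entries and satisfies $\sum_ja'_jc_j=\sum_ja'_j$. Put $W'=\sum_ja_j'x_j^2$ and $U'=\sum_ja_j'c_j^2x_j^2$. By Steps 1 and 2 and homogeneity, $\mathbb E_0\{W'\log(W'/U')\}\le0$.

The log-sum inequality gives $W\log(W/U_b)\le\sum_{a'}W'\log(W'/U')$. We may integrate termwise, because each term is at least $W'-U'$ and $\sum_{a'}\mathbb E_0(W'+U')<\infty$. This proves the case $d=1$.

*Step 4: induction on $d$.* Write $\alpha=(j,\alpha')$, and let $W_-$ be the product of the last $d-1$ factors of $W$. Then $U_b=\sum_jx_{1j}^2v_j^2$, where $v_j=(\sum_{\alpha'}b_{j\alpha'}^2\phi_{\alpha'}^2)^{1/2}$. Apply the case $d=1$ conditionally on the last $d-1$ rows, and then the triangle inequality in $\ell^2$:

$$\mathbb E_Q\log\frac{U_b}W\ge\mathbb E_Q\log\frac{(\sum_j\sqrt{a_j}v_j)^2}{W_-}\ge\mathbb E_Q\log\frac{U_{b'}}{W_-},\qquad b'_{\alpha'}=\sum_j\sqrt{a_j}\,b_{j\alpha'}.$$

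The induction hypothesis for $b'$ gives (S.5). $\square$

**Lemma 4.** *Let $S$ be finite and nonempty, and let $\Gamma(r)=\exp\{\mathbb E_Q\log\max(1,rW)\}$. If*

$$rB\min_{\alpha\in S}a_\alpha\ge3\Gamma(r),$$

*then $\Phi_S$ has a minimizer with $\sum_\alpha b_\alpha\le rB$.*

*Proof.* Replacing each $b_\alpha$ by $|b_\alpha|$ does not increase $\Phi_S$, so consider $b\ge0$, $b\ne0$. Let $\chi(y)=\sqrt{1+y}-1$. The function $\chi$ is concave, $z\mapsto\chi(z^2)$ is convex, and both vanish at zero. Using the first fact for $w\le1$ and the second for $w>1$, we get

$$\chi(wy)/w\ge\chi\{y/\max(1,w)\}.$$

Apply this with $w=rW$ and $y=U_b/(rBW)$. The function $z\mapsto\chi(e^z)$ is convex and increasing, so Jensen's inequality and Lemma 3 give

$$\mathbb E_0\chi(U_b/B)\ge r\,\mathbb E_Q\,\chi\Big\{\frac{U_b/W}{rB\max(1,rW)}\Big\}\ge r\chi\Big\{\frac{(\sum_\alpha\sqrt{a_\alpha}b_\alpha)^2}{rB\,\Gamma(r)}\Big\}\ge r\chi(3z^2),$$

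where $z=\sum_\alpha b_\alpha/(rB)$. Hence

$$\Phi_S(b)\ge rB\{\sqrt{1+3z^2}-1-z\},$$

which is positive for $z>1$. Since $\Phi_S(0)=0$, the minimum is attained on the compact set $\{b\ge0,\ z\le1\}$. $\square$

### S4. Proof of Theorem 3

**The eigenvalue exponent.** We count the products $\mu_\alpha$ by sampling random indices, as in Lifshits and Tulyakova (2006).

We have $\Lambda=-(\log Z)'$ and $H=s\Lambda+\log Z$. Since $\log Z$ is strictly convex, $\Lambda'<0$ and $(H+\Lambda)'=(1+s)\Lambda'<0$. As $s\downarrow1/(2\omega)$, we have $Z\to\infty$ and each $a_j(s)\to0$, so $\Lambda\to\infty$. As $s\to\infty$, $H+\Lambda\to0$ because $\mu_2<1$. Thus there is a unique $s$ with

$$1/\gamma=H(s)+\Lambda(s)=(1+s)\Lambda(s)+\log Z(s). \tag{S.6}$$

For any fixed $s'>1/(2\omega)$, let

$$S(s')=\{\alpha:|\log\mu_\alpha+d\Lambda(s')|\le d^{2/3}\}.$$

By Chebyshev's inequality, its mass under $a(s')^{\otimes d}$ tends to one. Uniformly on this set,

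$$\mu_\alpha=e^{-d\Lambda(s')+o(d)},\qquad a_\alpha(s')=e^{-dH(s')+o(d)},\qquad\text{and hence}\quad|S(s')|=e^{dH(s')+o(d)}. \tag{S.7}$$

Taking $s'=s$ gives $r_n^*\ge e^{-d\Lambda(s)+o(d)}$. Conversely, $k\mu_{(k)}^s\le Z(s)^d$ implies $(r_n^*)^{1+s}\le Z(s)^d/n$. By (S.6), $r_n^*=n^{-\gamma\Lambda(s)+o(1)}$.

Let $\zeta$ be a leading unit eigenfunction of $L_{K^y}$, and put

$$\beta_\alpha(t,u)=\zeta(t)\prod_l\mu_{\alpha_l}^{-1/2}(L_{K_0}^{1/2}e_{\alpha_l})(u_l).$$

These functions are orthogonal in $\mathcal H$, with $\|\beta_\alpha\|_{\mathcal H}^2=1/\mu_\alpha$ and $\eta_{\beta_\alpha}=\phi_\alpha\zeta$. Apply Lemma 1 with $r=r_n^*/2$ to the $k$ leading indices, where $k$ attains the maximum in $r_n^*$. The left side of (S.1) is at most $nr\le k/2$, so no rate $o(r_n^*)$ is attainable.

**Proof of (b).** Apply Lemma 1 to $S(s')$ with $r=e^{-d\ell}$, where $\ell>\Lambda(s')$. By (S.7), the norm condition holds for large $n$, and

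$$|S(s')|^{-1}\sum_{\alpha\in S(s')}\phi_\alpha^2\le e^{o(d)}W,$$

with $W$ formed from $a(s')$. Since $\min(1,y)\le y^t$ for $0<t\le1$, condition (S.1) holds for large $n$ provided that

$$1/\gamma-H(s')-t\ell+\log\mathbb E_0W_{s'}^t<0. \tag{S.8}$$

At $s'=s$ and $\ell=\Lambda(s)$, the left side equals $(1-t)\Lambda(s)+\log\mathbb E_0W_s^t$. It vanishes at $t=1$, where its derivative is $D(s)-\Lambda(s)>0$. It is therefore negative for some $t<1$.

The map $s'\mapsto W_{s'}$ is continuous in $L^2(P_0)$. Hence (S.8) persists for $s'$ slightly larger than $s$ and $\Lambda(s')<\ell<\Lambda(s)$. The resulting lower bound $n^{-\gamma\ell+o(1)}$ proves (b).

**Proof of (a).** Write $\Lambda=\Lambda(s)$ and $D=D(s)$, and take $a=a(s)$ in S3. We use $\varepsilon_r$ for a relative error in $\hat T_0$; it is unrelated to the regression errors $\epsilon_i$.

*Step 1: the estimated scores.* By the Gaussian fourth-moment formula,

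$$\mathbb E\|(T_0+r)^{-1/2}(\hat T_0-T_0)(T_0+r)^{-1/2}\|_{\rm HS}^2\le\frac3{n_1}\Big(\sum_j\frac{\mu_j}{\mu_j+r}\Big)^2\le\frac{Cr^{-1/\omega}}n.$$

By Markov's inequality and a union bound, with probability tending to one this norm is at most

$$\varepsilon_r=r^{-1/(2\omega)}n^{-1/2}\log n$$

for every $r$ in the grid. Condition on the first half of the sample, within this event. Since $\omega>1$, we have $d\varepsilon_r\to0$ uniformly over the grid. Moreover,

$$-\varepsilon_r(T_0+r)\preceq\hat T_0-T_0\preceq\varepsilon_r(T_0+r),\qquad|\hat\mu_j-\mu_j|\le\varepsilon_r(\mu_j+r). \tag{S.9}$$

In particular, $\hat\mu_1^d=1+o(1)$, and $\hat e_1=m$ in the main-effects case.

Let $J=\#\{j:\hat\mu_j\ge r/2\}$. By (S.9), $\mu_j=\{1+O(\varepsilon_r)\}\hat\mu_j$ for $j\le J$. For large $n$, it follows that

$$J\le Cr^{-1/(2\omega)},\qquad \hat S_r\subset\{1,\dots,J\}^d,\qquad\mu_\alpha\ge r/2\ \text{ on }\hat S_r.$$

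From now on, $\hat x$ denotes the first $J$ estimated scores of each predictor. Let $\Sigma$ be the second-moment matrix of one row of $\hat x$. Then $\Sigma=V^*T_0V$, where $V$ has columns $\hat e_j/\sqrt{\hat\mu_j}$. Since $V^*\hat T_0V=I$ and $rV^*V\preceq2I$, we obtain

$$\|\Sigma-I\|_{\rm HS}\le\varepsilon_r\|V^*(T_0+r)V\|\le4\varepsilon_r,\qquad\|\Sigma^{\otimes d}-I\|=o(1). \tag{S.10}$$

*Step 2: the selected level.* Fix $0<\delta<\Lambda$, and take the power of two with

$$e^{-d(\Lambda-\delta)}\le r<2e^{-d(\Lambda-\delta)}.$$

It belongs to the grid for large $n$, because $\gamma\Lambda<1$. Under $Q$, $\log W$ is a sum of $d$ i.i.d. variables with mean $D\le\Lambda$ and finite variance. Therefore

$$\log\Gamma(r)\le\max(dD+\log r,0)+O(\sqrt d)\le\delta d+o(d).$$

On the other hand, (S.6) gives

$$rB\min_{\alpha\in\hat S_r}a_\alpha\ge rB(r/2)^sZ(s)^{-d}=e^{(1+s)\delta d+o(d)}.$$

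By Lemma 4, this level is admissible for large $n$. From now on $r$ denotes the selected level, so that

$$1/n\le r\le2e^{-d(\Lambda-\delta)}. \tag{S.11}$$

*Step 3: approximation.* Write $\eta_\beta=F(\xi_1\otimes\dots\otimes\xi_d)$, where $F$ is linear and $\|F\|_{\rm HS}\le1$. Expansion in tensor products of the $\hat e_j$, completed to a basis, gives

$$\eta_\beta=\sum_{\alpha\in\hat S_r}\theta_\alpha^*\phi_\alpha(\hat x)+\eta_{\rm out},\qquad\sum_\alpha\|\theta_\alpha^*\|^2\le\hat\mu_1^d\le2.$$

By (S.9), $T_0^{\otimes d}\preceq(1-\varepsilon_r)^{-d}(\hat T_0+\varepsilon_rr)^{\otimes d}$. For $\alpha\notin\hat S_r$,

$$\prod_l(\hat\mu_{\alpha_l}+\varepsilon_rr)\le r+d\varepsilon_rr(1+3\varepsilon_r)^{d-1}=\{1+o(1)\}r.$$

Hence $\mathbb E\|\eta_{\rm out}\|^2\le2r$ for large $n$.

By Gaussianity, the conditional mean of $\xi_l$ is linear in the $l$th row of $\hat x$; in the main-effects case, the constant score supplies the intercept. By independence of the predictors and (S.10),

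$$\mathbb E(\eta_{\rm out}\mid\hat x)=\sum_{\alpha\in\{1,\dots,J\}^d}\nu_\alpha\phi_\alpha(\hat x),\qquad\sum_\alpha\|\nu_\alpha\|^2\le4r. \tag{S.12}$$

*Step 4: change of measure.* Let $\mathcal L$ be the density of the law of $\hat x$ with respect to the corresponding marginal of $P_0$. Let $\sigma_k$ be the covariance eigenvalues of the nonconstant coordinates of $\hat x$. By (S.10), $\tau^2:=\sum_k(\sigma_k-1)^2\le16d\varepsilon_r^2\to0$.

Under $P_0$,

$$\log\mathcal L=\tfrac12\sum_k\{(1-\sigma_k^{-1})g_k^2-\log\sigma_k\}$$

is a quadratic Gaussian polynomial whose mean and variance are $O(\tau^2)$. Its $L^p$ norm is thus $O(\tau)$ for each fixed $p$. Also,

$$\mathbb E_0\mathcal L^p=\prod_k\sigma_k^{-p/2}(1-p+p/\sigma_k)^{-1/2}=e^{O(\tau^2)}.$$

Since $|\mathcal L-1|\le(1+\mathcal L)|\log\mathcal L|$, it follows that $\|\mathcal L-1\|_p=O(\tau)$ for each fixed $p$.

Choose $q$ with $1/q+1/\omega<1$. Hölder's inequality, (3.2), and (S.11) give

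$$\mathbb E_0\{(\mathcal L-1)^2|\psi|^2\}\le C\tau^2Br^{1-1/q}\le C(\log n)^2r^{1-1/q-1/\omega}=o(1). \tag{S.13}$$

By (3.2), $rB\ge\mathbb E_0|\psi|^2\ge1$. Thus (S.13) also gives $\mathbb E|\psi(\hat x)|^2\le rB+o(\sqrt{rB})\le2rB$.

*Step 5: the recursion.* Condition also on the observations already used in (3.3). Put $\Delta=\theta^*-\theta$, extended by zero outside $\hat S_r$, with $\|\Delta\|^2=\sum_\alpha\|\Delta_\alpha\|^2$. The next error is

$$\Delta'=\Delta-B^{-1}\psi(\hat x)(R+\epsilon),\qquad R=\sum_\alpha\Delta_\alpha\phi_\alpha(\hat x)+\eta_{\rm out}.$$

By (S.12), $\bar R=\mathbb E(R\mid\hat x)$ has coefficients $\Delta+\nu$. For $\alpha\in\hat S_r$, (3.2) gives

$$\mathbb E(\psi_\alpha R)=\Delta_\alpha+\nu_\alpha+\mathbb E_0\{(\mathcal L-1)\psi_\alpha\bar R\}.$$

By (S.13) and the Cauchy–Schwarz inequality, the vector formed by the last terms has norm $o(1)\|\Delta+\nu\|$. Consequently,

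$$\langle\Delta,\mathbb E(\psi R)\rangle\ge\{1-o(1)\}\|\Delta\|^2-3\sqrt r\,\|\Delta\|.$$

By (S.10) and Step 3, $(\mathbb E\|R\|^2)^{1/2}\le\{1+o(1)\}\|\Delta\|+\sqrt{2r}$. The error $\epsilon$ is centered and independent of the predictors. Using $|\psi|^2\le B$ and $\mathbb E|\psi|^2\le2rB$, we get, for large $n$,

$$\mathbb E\|\Delta'\|^2\le\|\Delta\|^2-\frac2B\langle\Delta,\mathbb E(\psi R)\rangle+\frac{\mathbb E\|R\|^2+2r}B\le\Big(1-\frac1{2B}\Big)\|\Delta\|^2+\frac{Cr}B.$$

After at least $n/2$ updates,

$$\mathbb E\|\Delta\|^2\le2e^{-n/(4B)}+Cr=2/n+Cr.$$

Since $\mathcal E_n(\tilde\beta)\le4\|\Delta\|^2+4r$, the conditional mean of the excess risk is $O(r)$, uniformly in $\beta$ and the error law. Markov's inequality and (S.11), with $\delta$ arbitrarily small, prove (a). $\square$

### S5. Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* The solution $s$ of (S.6) increases continuously from $1/(2\omega)$ to $\infty$ with $\gamma$. The function $D$ is continuous, and $0\le D\le\kappa$ by convexity of $w\log w$. Since $\Lambda\to\infty$ at the left endpoint, small $\gamma$ is regular in both cases.

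(i) We show that $D$ is nondecreasing. Let $v_j=\mathbb E_0(x_{1j}^2\log W_s)$. For $j<k$, let $\tilde W$ be $W_s$ with $x_{1j}$ and $x_{1k}$ exchanged. Then $W_s-\tilde W=\{a_j(s)-a_k(s)\}(x_{1j}^2-x_{1k}^2)$, so

$$v_j-v_k=\tfrac12\mathbb E_0\{(x_{1j}^2-x_{1k}^2)(\log W_s-\log\tilde W)\}\ge0.$$

For $s'>s$, the sequence $a_j(s')-a_j(s)$ sums to zero and changes sign once, from positive to negative. Nonnegativity of relative entropy now gives

$$D(s')\ge\mathbb E_0(W_{s'}\log W_s)=D(s)+\sum_j\{a_j(s')-a_j(s)\}v_j\ge D(s).$$

As $s\to\infty$, $D\to\kappa$ and $\Lambda\to0$. The strictly increasing function $D-\Lambda$ therefore has exactly one zero, which defines $\gamma_c$.

For the last assertion, apply Lemma 1 to the single index $(1,\dots,1)$ with $r=1$. The left side of (S.1) is at most $n\mathbb EG_d^{1/2}=n(2/\pi)^{d/2}$. This tends to zero when $\gamma>2/\log(\pi/2)$.

(ii) Here $x_{11}=1$, and

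$$\Lambda\ge(1-a_1)\log(1/\mu_2),\qquad D\le\kappa(1-a_1),\qquad D\le\mathbb E_0W_s^2-1\le2a_2(1-a_1).$$

The first two bounds settle the case $\mu_2\le e^{-\kappa}$. The first and third settle large $\gamma$, because $a_2(s)\to0$.

(iii) Let $\mu_2\uparrow1$ and $s=\{\log(1/\mu_2)\}^{-1/2}$. Then $a(s)\to(\frac12,\frac12,0,\dots)$ in $\ell^1$ and $\Lambda(s)\to0$. Meanwhile $D(s)$ tends to $\mathbb E(W\log W)$ with $W=(1+g^2)/2$, which is positive. $\square$

*Proof of Proposition 1.* Take $\beta=\beta_{(1,\dots,1)}$ and zero errors, so that $Y_i=\zeta$. Let $G_{ik}=\prod_l\langle\xi_{il},\xi_{kl}\rangle$, and let $\mathbf 1$ be the vector of ones. The fitted regression function is

$$\zeta\sum_ic_i\prod_l\langle\xi_{il},\xi_l\rangle,\qquad c=(G+n\lambda I)^{-1}\mathbf 1.$$

Its mean over a new observation is $(\mathbf 1^\top c)\zeta$, so $\mathcal E_n\ge(1-\mathbf 1^\top c)^2$.

For independent copies $\xi,\xi'$ of $\xi_1$, put

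$$q_1=\mathbb E\frac{|\langle\xi,\xi'\rangle|}{\|\xi\|\|\xi'\|},\qquad q_2=\mathbb E\|\xi\|^{-2}.$$

Both are less than one, because $\xi$ and $\xi'$ are almost surely not parallel and $\|\xi\|>1$ almost surely. For large $\gamma$, $n^2q_1^d\to0$ and $nq_2^d\to0$. The first limit shows, by diagonal dominance after normalization, that $G\succeq\frac12\operatorname{diag}(G)$ with probability tending to one. The second then gives

$$0\le\mathbf 1^\top c\le2\sum_iG_{ii}^{-1}=o_P(1),$$

simultaneously for all $\lambda>0$. Hence $\mathcal E_n\ge1-o_P(1)$. $\square$
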